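\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\xstar}{x^*}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Stochastic Approximation with Heavy Tails or Long Memory:\\
A Proof by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic approximation (SA) for a strongly monotone operator converges at a
polynomial rate even when the noise has infinite variance or long-range
dependence (LRD). Chandak, Yadav, \"Ozg\"ur, and Bambos proved this by
averaging the noise and then solving a moment recursion for each noise model.
We obtain both of their bounds from one short induction. The proof fixes a
final time and subtracts from each iterate the noise that has yet to arrive.
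It needs only an elementary estimate for sums of consecutive noise terms. The
argument is self-contained, allows a larger set of stepsizes, and gives smaller
constants throughout the original range of parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic approximation (SA) locates the zero of an operator by taking small
steps along noisy evaluations of it~\cite{RM}. Its usual finite-time analysis
expands the squared error over one step. This works when the noise has
conditional mean zero and finite variance.

Two natural models fall outside that analysis. \textbf{Heavy-tailed noise} may
have moments only of order $p<2$. \textbf{Long-range dependent (LRD) noise} is
correlated with its distant past, and hence with the current iterate. Chandak,
Yadav, \"Ozg\"ur, and Bambos~\cite{CYOB} obtained finite-time bounds for
strongly monotone SA under both models. The purpose of this paper is to give a
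simpler proof of their result.

\subsection{Our Contributions}
We reprove the two main theorems of~\cite{CYOB}, numbered 2 and 3 there.
\begin{itemize}
\item \textbf{Heavy-tailed noise:} a bounded $p^{\text{th}}$ noise moment gives
$\EE[\|x_n-\xstar\|^p]=\mathcal{O}(n^{-(p-1)})$.
\item \textbf{LRD noise:} covariances of order $h^{-\delta}$ at lag $h$ give
$\EE[\|x_n-\xstar\|^2]=\mathcal{O}(n^{-\delta})$.
\end{itemize}
Both are cases of one statement, Lemma~\ref{lemma:main}. Roughly, if a sum of
$m$ consecutive noise terms has size $m^H$, then the error at time $n$ has size
at most a constant times $n^{H-1}$. The lemma is proved by an induction whose
step consists of the triangle inequality and the concavity of $t\mapsto t^H$.
There is no averaged noise sequence to estimate, no product of contraction
factors, and no separate analysis of the iterates for each model.

The shorter proof loses nothing. Our hypotheses follow from those
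of~\cite{CYOB}, and our constants are smaller than the explicit ones given
there (Appendix~\ref{app:constants}).

\subsection{Related Work}
Anantharam and Borkar~\cite{AB} studied the asymptotic behavior of SA under
these two kinds of noise. The finite-time rates considered here are due
to~\cite{CYOB}, which is the closest work and contains the only proof of the
pair of bounds that we know. Its noise-averaging construction comes from Bravo
and Cominetti~\cite{BC}. Chandak~\cite{Chandak} has since used the same
construction for contractions in arbitrary norms under martingale noise.

Absorbing noise into a shifted iterate is an old idea, and we make no claim to
it. The perturbed-state method of Kushner and Yin~\cite[Ch.~6]{KY} shifts the
iterate by sums of conditionally expected future noise. Perturbed iterate
analysis~\cite{Mania} follows a virtual sequence alongside the true one. For
correlated noise, Koloskova et al.~\cite{Koloskova} use a virtual sequence with
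the same update as our~\eqref{eqn:y}, and periodically reset it to the true
iterate. We instead match the two sequences once, at the final time, and bound
the virtual error by a concave function of the time remaining. Deterministic
noise conditions for asymptotic rates were given by Chong, Wang, and
Kulkarni~\cite{CWK}.

For heavy-tailed martingale noise alone, one can also expand the
$p^{\text{th}}$ power of the error over one step. This is done in~\cite{Wang}
for stochastic gradient descent (SGD) and in~\cite{Nguyen} for almost sure
convergence of SA. That method offers another short route to the heavy-tailed
bound, but it needs the linear term to have mean zero, which fails for LRD
noise.

\subsection{Outline and Notation}
Sections~\ref{sec:formulation} and~\ref{sec:results} give the setting and the
theorems. Section~\ref{sec:outline} reduces the theorems to two lemmas,
Section~\ref{sec:applications} records two applications, and
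Section~\ref{sec:conc} concludes. Complete proofs are in the appendices.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and
inner product. For a random vector $X$ and $q\geq1$, we set
$\|X\|_q=(\EE[\|X\|^q])^{1/q}$. Empty sums are zero.

\section{Problem Formulation}\label{sec:formulation}
Starting from a fixed $x_0\in\RR^d$, the SA iterates are
\begin{equation}\label{eqn:iter}
x_{k+1}=x_k-\beta_k(F(x_k)+\eta_k),\qquad \beta_k=\frac{\beta}{k+K_0},
\end{equation}
where $\eta_k\in\RR^d$ is the noise and $\beta,K_0>0$.

\begin{assumption}\label{assu:monotone}
There are $0<\mu\leq L$ such that $F:\RR^d\to\RR^d$ satisfies, for all $x,y$,
\[
\langle F(x)-F(y),x-y\rangle\geq\mu\|x-y\|^2,\qquad
\|F(x)-F(y)\|\leq L\|x-y\|.
\]
\end{assumption}

Then $F$ has exactly one zero $\xstar$~\cite[Theorem 2.3.3]{FP}. Put
\[
\lambda=\sqrt{1-\mu^2/L^2},\qquad
\rho=\frac{\mu}{1+\lambda}\in\Big[\frac{\mu}{2},\mu\Big],\qquad
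c=\rho-\frac1\beta .
\]
Our condition on the stepsizes, for both noise models, is
\begin{equation}\label{eqn:steps}
\beta>1/\rho,\qquad K_0\geq\beta L^2/\mu .
\end{equation}
Equivalently, $c>0$ and $\beta_0\leq\mu/L^2$.

\section{Noise Models and Results}\label{sec:results}

\subsection{Heavy-Tailed Noise}
\begin{assumption}[\textbf{Heavy-tailed noise}]\label{assu:heavy}
There are $p\in(1,2]$ and $\sigma>0$ such that, for every $k\geq0$,
\[
\EE[\eta_k\mid\eta_0,\dots,\eta_{k-1}]=0,\qquad \EE[\|\eta_k\|^p]\leq\sigma^p .
\]
\end{assumption}
This includes the independent, centered, infinite-variance noise
of~\cite{CYOB}. The case $p=2$ is the classical martingale difference model.

\begin{theorem}\label{thm:heavy}
Under Assumptions~\ref{assu:monotone} and~\ref{assu:heavy} and
condition~\eqref{eqn:steps}, every $n\geq0$ satisfies
\[
\EE\left[\|x_n-\xstar\|^p\right]\leq\frac{C_{\rm HT}}{(n+K_0)^{p-1}},\qquad
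C_{\rm HT}=2K_0^{p-1}\|x_0-\xstar\|^p+\frac{4L^p\sigma^p\beta^{p-1}}{c^{p+1}} .
\]
\end{theorem}

\subsection{Long-Range Dependent Noise}
\begin{assumption}[\textbf{Long-range dependent noise}]\label{assu:LRD}
The $\eta_k$ are square integrable, and there are $\delta\in(0,1)$ and
$\sigma>0$ such that, for all $i,j\geq0$,
\[
\left|\EE[\langle\eta_i,\eta_j\rangle]\right|\leq\sigma^2(1+|i-j|)^{-\delta}.
\]
\end{assumption}
This is the covariance bound of~\cite{CYOB}. Their further requirements of zero
mean, stationarity, and non-summable covariances are not needed. Fractional
Gaussian noise with Hurst index $1-\delta/2$ is the standard example.

\begin{theorem}\label{thm:LRD}
Under Assumptions~\ref{assu:monotone} and~\ref{assu:LRD} and
condition~\eqref{eqn:steps}, every $n\geq0$ satisfies
\[
\EE\left[\|x_n-\xstar\|^2\right]\leq\frac{C_{\rm LRD}}{(n+K_0)^{\delta}},\qquad
C_{\rm LRD}=2K_0^{\delta}\|x_0-\xstar\|^2
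+\frac{4L^2\sigma^2\beta^{\delta}}{(1-\delta)\,c^{4-\delta}} .
\]
\end{theorem}
For large $\beta$, the noise term in $C_{\rm LRD}$ grows like $\beta^\delta$,
whereas the corresponding term in~\cite{CYOB} is linear in $\beta$. Both
theorems are proved in Appendix~\ref{app:theorems}.

\section{Proof Outlines}\label{sec:outline}
We first say which steps of the earlier proof we avoid. We then state our two
lemmas, which are proved in Appendix~\ref{app:lemmas}.

\subsection{What Does Noise Averaging Cost?}
The proof in~\cite{CYOB} rewrites~\eqref{eqn:iter} as a fixed-point iteration
and subtracts from $x_k$ a running average of the past noise. The weights of
this average are products of stepsize factors, so bounding its moments already
requires solving a recursion. A second recursion, for the shifted iterate, is
derived with Young's inequality and solved, once for each noise model. The
result is then transferred back to $x_k$.

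The average is designed to keep the shifted iterate close to $x_k$ at all
times. To bound the error at one time $n$, however, we may let the shift depend
on $n$. A plain sum then suffices, and it can be chosen to vanish at time $n$.

\subsection{Proof Technique}
Fix $n\geq0$. For $0\leq k\leq n$, define the remaining noise and the shifted
iterate by
\[
R_k=\sum_{j=k}^{n-1}\beta_j\eta_j,\qquad y_k=x_k-R_k .
\]
Since $R_k=\beta_k\eta_k+R_{k+1}$ for $k<n$, and $R_n=0$,
iteration~\eqref{eqn:iter} becomes
\begin{equation}\label{eqn:y}
y_{k+1}=y_k-\beta_kF(x_k),\qquad y_n=x_n .
\end{equation}
The noise now affects the update only through the point at which $F$ is
evaluated. The next lemma is our entire analysis of the iterates. It assumes
nothing about the dependence between the noise terms.

\begin{lemma}\label{lemma:main}
Let Assumption~\ref{assu:monotone} and condition~\eqref{eqn:steps} hold. If,
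for some $q\geq1$, $s>0$, and $H\in(0,1]$,
\begin{equation}\label{eqn:block}
\|R_k\|_q\leq s\,\beta_k\,(n-k)^H\qquad(0\leq k\leq n),
\end{equation}
then
\begin{equation}\label{eqn:main}
\|x_n-\xstar\|_q\leq\frac{\beta_n}{\beta_0}\|x_0-\xstar\|
+\frac{Ls}{c^{1+H}}\,\beta_n^{1-H}.
\end{equation}
\end{lemma}

To interpret the bound, note that near time $n$ the iteration forgets its past
in about $M=1/(c\beta_n)$ steps. The noise collected over that many steps has
size $s\beta_nM^H$, which is the last term of~\eqref{eqn:main} up to the factor
$L/c$. It remains to check~\eqref{eqn:block}, and for this it is enough to
bound every stepsize in $R_k$ by the largest one.

\begin{lemma}\label{lemma:noise}
Condition~\eqref{eqn:block} holds for every $n$
\begin{enumerate}
\item[a)] under Assumption~\ref{assu:heavy}, with $q=p$, $H=1/p$, and
$s^p=2\sigma^p$;
\item[b)] under Assumption~\ref{assu:LRD}, with $q=2$, $H=1-\delta/2$, and
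$s^2=2\sigma^2/(1-\delta)$.
\end{enumerate}
\end{lemma}

\section{Applications}\label{sec:applications}
The guarantees that~\cite{CYOB} derives for two algorithms carry over with the
new constants.

\subsection{SGD for Strongly Convex Optimization}
Let $g$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Then
$F=\nabla g$ satisfies Assumption~\ref{assu:monotone}, and
Theorems~\ref{thm:heavy} and~\ref{thm:LRD} bound the distance from the last SGD
iterate to the minimizer.

\subsection{Gradient Play in Strongly Monotone Games}
In a game with unconstrained actions, let $-F$ list the gradient of each
player's utility in that player's own action. If $F$ satisfies
Assumption~\ref{assu:monotone}, then $\xstar$ is the Nash equilibrium and
simultaneous noisy gradient ascent has the form~\eqref{eqn:iter}. Both theorems
therefore apply.

\section{Conclusion \& Future Work}\label{sec:conc}
Once the shifted iterate is anchored at the final time, the heavy-tailed and
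LRD bounds of~\cite{CYOB} follow from the same induction. The noise model
enters only through the three numbers $q$, $s$, and $H$. It would be
interesting to find an equally short argument for projected iterations, where
identity~\eqref{eqn:y} no longer holds.

\appendices
\section{Proofs from Section~\ref{sec:outline}}\label{app:lemmas}

\subsection{Proof for Lemma~\ref{lemma:main}}
We use the standard fact that a noiseless step contracts:
\[
\|y-tF(y)-\xstar\|\leq(1-\rho t)\|y-\xstar\|
\qquad(y\in\RR^d,\ 0\leq t\leq\mu/L^2).
\]
Indeed, the square of the left side is at most
$(1-2\mu t+L^2t^2)\|y-\xstar\|^2$. At $t=\mu/L^2$ this factor equals
$\lambda^2=(1-\rho t)^2$. So the inequality holds at both ends of the interval,
and it holds in between because its left side is convex in $t$.

Since $\|F(x_k)-F(y_k)\|\leq L\|R_k\|$, identity~\eqref{eqn:y} and the triangle
inequality now give
\begin{equation}\label{eqn:onestep}
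\|y_{k+1}-\xstar\|_q\leq(1-\rho\beta_k)\|y_k-\xstar\|_q+L\beta_k\|R_k\|_q .
\end{equation}
Let $M=1/(c\beta_n)$ and
\[
\varphi(t)=\frac{\|x_0-\xstar\|}{\beta_0}+\frac{Ls}{c}\,t^H ,
\]
which is nonnegative, increasing, and concave on $[0,\infty)$. We prove by
induction that
\begin{equation}\label{eqn:claim}
\|y_k-\xstar\|_q\leq\beta_k\,\varphi(n-k+M)\qquad(0\leq k\leq n).
\end{equation}
As $y_n=x_n$, the case $k=n$ is exactly~\eqref{eqn:main}.

The case $k=0$ holds because
$\|y_0-\xstar\|_q\leq\|x_0-\xstar\|+s\beta_0n^H$ and $c\leq L$.
Suppose~\eqref{eqn:claim} holds for some $k<n$. Write $m=n-k$,
$a=1-\rho\beta_k\geq0$, and $b=c\beta_k>0$. Then
\[
a+b=1-\frac{1}{k+K_0}\leq\frac{\beta_{k+1}}{\beta_k}\leq1
\leq\frac{\beta_k}{\beta_n}=bM .
\]
By~\eqref{eqn:block}, we also have $L\|R_k\|_q\leq b\,\varphi(m)$.
Using~\eqref{eqn:onestep}, then concavity, and then the last display,
\begin{align*}
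\|y_{k+1}-\xstar\|_q
&\leq\beta_k\big[a\,\varphi(m+M)+b\,\varphi(m)\big]\\
&\leq\beta_k(a+b)\,\varphi\Big(m+M-\frac{bM}{a+b}\Big)\\
&\leq\beta_{k+1}\,\varphi(m+M-1).
\end{align*}
This is~\eqref{eqn:claim} for $k+1$. \qed

\subsection{Proof for Lemma~\ref{lemma:noise}}
a) The von Bahr--Esseen inequality (Lemma~\ref{lemma:vBE} below) gives
\[
\EE[\|R_k\|^p]\leq2\sum_{j=k}^{n-1}\beta_j^p\,\EE[\|\eta_j\|^p]
\leq2\sigma^p\beta_k^p\,(n-k).
\]

b) Let $m=n-k$. For a given $i$, each value of $|i-j|$ occurs for at most two
indices $j$. Hence
\[
\EE[\|R_k\|^2]\leq\sigma^2\beta_k^2\sum_{i,j=k}^{n-1}(1+|i-j|)^{-\delta}
\leq2\sigma^2\beta_k^2\,m\sum_{h=1}^{m}h^{-\delta}
\leq\frac{2\sigma^2}{1-\delta}\,\beta_k^2\,m^{2-\delta},
\]
where the last sum was bounded by $\int_0^m t^{-\delta}\,dt$. \qed

\section{Proofs for Theorems~\ref{thm:heavy} and~\ref{thm:LRD}}
\label{app:theorems}

\subsection{Proof for Both Theorems}
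By Lemma~\ref{lemma:noise}, Lemma~\ref{lemma:main} applies in both models. The
exponent $r=q(1-H)$ equals $p-1$ in the first and $\delta$ in the second, so
$r\leq q\leq2$. Raise~\eqref{eqn:main} to the power $q$, using
$(u+v)^q\leq2u^q+2v^q$ and $(\beta_n/\beta_0)^q\leq(\beta_n/\beta_0)^r$:
\[
\EE\left[\|x_n-\xstar\|^q\right]\leq\frac{1}{(n+K_0)^r}
\left(2K_0^r\|x_0-\xstar\|^q+\frac{2L^qs^q\beta^r}{c^{2q-r}}\right).
\]
With the values from Lemma~\ref{lemma:noise}, the expression in parentheses is
$C_{\rm HT}$ or $C_{\rm LRD}$, respectively. \qed

\subsection{Values of Constants}\label{app:constants}
This subsection only compares our statements with those of~\cite{CYOB}. Since
$1-\lambda=\rho\mu/L^2$, the stepsize conditions there read
$K_0\geq\beta L^2/\mu$ together with $\rho\beta\geq2+4(p-1)$ for heavy-tailed
noise, or $\rho\beta\geq2+4\delta$ for LRD noise. Either version
implies~\eqref{eqn:steps}. With
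$D=\mu/(L^2(1-\lambda)^2)=L^2/(\mu\rho^2)$, the constants there are
\[
C_6=2K_0\|x_0-\xstar\|^p+296\,D\sigma^p\beta^{p-1},\qquad
C_9=2K_0\|x_0-\xstar\|^2+156\,\frac{D\sigma^2\beta}{1-\delta}.
\]
In their range $\rho\beta\geq2$, so $K_0\geq1$, $c\beta\geq1$, and
$L\geq c\geq\rho/2\geq\mu/4$. It follows that
\[
\frac{L^p}{c^{p+1}}\leq\frac{L^2}{c^3}\leq16D,\qquad
\frac{L^2\beta^\delta}{c^{4-\delta}}
=\frac{L^2\beta}{c^3}\,(c\beta)^{\delta-1}\leq16D\beta .
\]
Thus $C_{\rm HT}\leq C_6$ and $C_{\rm LRD}\leq C_9$. Both inequalities remain
true if $296$ and $156$ are replaced by $64$.

\section{Auxiliary Lemma}\label{app:aux}
The following classical inequality is due to von Bahr and Esseen~\cite{vBE} in
the scalar case. The vector version is quoted in~\cite{CYOB}
from~\cite{Pinelis}. For completeness we prove it, by the usual route of a
pointwise inequality.

\begin{lemma}\label{lemma:vBE}
Let $1<p\leq2$, and let $Y_1,\dots,Y_m$ be martingale differences in $\RR^d$
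with finite $p^{\text{th}}$ moments. Then
$\EE[\|Y_1+\dots+Y_m\|^p]\leq2\sum_{j=1}^m\EE[\|Y_j\|^p]$.
\end{lemma}
\begin{proof}
Put $J(u)=p\|u\|^{p-2}u$, with $J(0)=0$. We claim that
\begin{equation}\label{eqn:pointwise}
\|u+v\|^p\leq\|u\|^p+\langle J(u),v\rangle+2\|v\|^p .
\end{equation}
We may assume $u\neq0$. If $\|v\|\leq\|u\|$, the tangent to the concave
function $t^{p/2}$ at $\|u\|^2$ gives
\[
\|u+v\|^p-\|u\|^p-\langle J(u),v\rangle
\leq\tfrac p2\|u\|^{p-2}\|v\|^2\leq\|v\|^p .
\]
Otherwise, rescale so that $\|v\|=1$ and $t=\|u\|<1$. The previous display with
$u$ and $v$ exchanged gives $\|u+v\|^p\leq t^p+p\langle u,v\rangle+1$. Since
$t^{p-1}\leq1+(p-1)(t-1)$,
\[
p\langle u,v\rangle-\langle J(u),v\rangle\leq p\,(t^{p-1}-t)
\leq p(2-p)(1-t)\leq1,
\]
which proves~\eqref{eqn:pointwise}. Now take $u=Y_1+\dots+Y_{j-1}$ and $v=Y_j$.
The inner product in~\eqref{eqn:pointwise} is integrable by H\"older's
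inequality and has mean zero. Take expectations and sum over $j$.
\end{proof}

\end{document}
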